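# A Short Proof of the Regret Bound for Dynamic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *dynamic Stackelberg game*, a leader steers a Markovian state by announcing mixed strategies to a best-responding follower. Lauffer, Ghasemi, Hashemi, Savas, and Topcu gave a learning scheme for a follower whose utility is an unknown linear function of $p$ features. They bounded its regret over $T$ episodes of length $H$ by a quantity of order $H^{3/2}T^{1-1/p}$, plus a deviation term. We prove this bound from two elementary lemmas. One convex combination replaces the original sensitivity analysis of linear programs, and one volume comparison counts the scheme's mistakes. The constant is explicit and does not grow with $H$ or with the number of states. The proof requires a nondegeneracy condition that the original argument uses implicitly, and we show that the bound is false without it. For $p\ge 3$, the same two lemmas also give the better rate $T^{p/(p+2)}$.

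## I. Introduction

A leader who announces a randomized plan can benefit from anticipating how a follower will react to it. A patrol planner, for instance, would like to know which targets an intruder values. If those values are hidden, they must be inferred from the intruder's reactions, while each patrol also changes the resources left for later ones.

Lauffer et al. [1] introduced discrete-time dynamic Stackelberg games (DSGs) to describe such problems. For $n$ leader actions and $m$ follower actions, their main theorem states that an optimistic learning scheme has regret

$$
R_T\le T^{1-\frac1p}\Big(d\sqrt{mn}\,(1+\sqrt{nH})H+H\Big)+H\sqrt{\frac T2\ln\frac1\delta} \tag{1}
$$

with probability at least $1-\delta$. The constant $d$ comes from the follower's utility.

The scheme only plays strategies whose predicted response wins by a margin $\epsilon$. The proof in [1] uses five lemmas, and its longest part estimates the cost of this margin. That part introduces an auxiliary optimal policy and bounds a Hausdorff distance between feasible polytopes. It treats two cases, one by pseudoinverses and one by a matrix completion that preserves the least singular value, and then propagates the error through the episode. We show that none of these steps is needed.

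### A. Contributions

We prove (1) for the scheme of [1] from two observations. First, mixing an optimal strategy with a small amount of another strategy creates the margin and keeps most of the value. Second, the episodes with a wrong prediction correspond to disjoint ellipsoids in a fixed ball.

Our treatment differs from [1] in two further respects, both justified by the example in Section V.

- We state a nondegeneracy condition. It holds in every game for which Lemma 5 of [1] is true with some finite $d$, so no game covered by the original argument is lost. Without it, the regret can be linear.
- We divide the margin used in the proof of [1] by $2\sqrt H$. We also prove (1) for the original margin, but with that choice $d$ must in general grow with $H$.

### B. Related Work

The closest work is [1], and we know of no other proof of (1). All references to its statements and arguments concern the arXiv version. We keep its algorithm, its division of regret into the costs of margins and mistakes, its idea of counting mistakes by volume, and its martingale step.

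The mixing argument is known for one-shot games. The authors in [2, Theorem 1] and [3, Theorem 1] use it to construct robust commitments under a positive *inducibility gap*. We apply it inside the optimistic Bellman recursion and need a gap only for optimal responses. The coupling that follows it is the usual simulation argument of reinforcement learning [4].

Volumes of neighborhoods of a version space serve as potentials in contextual search and recommendation [5], [6], where the learner controls the position of each cut. Our ellipsoids lie in such a neighborhood. Their widths $\epsilon$ and $\sqrt\epsilon$ are the scales familiar from polytope approximation [7], [8].

### C. Organization

Sections II and III recall the model and the scheme. Section IV derives the regret bound from two lemmas, which are proved in the appendix. Section V gives the example, and Section VI concludes.

## II. Problem Definition

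An episodic DSG is a tuple $(\mathcal S,\mathcal A,\mathcal B,r,u,P)$ with the following elements.

- The finite state space $\mathcal S$ has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. We append a terminal layer $\mathcal S_{H+1}$, on which all value functions vanish.
- The leader has a set $\mathcal A$ of $n$ actions, of which $\mathcal A(s)$ are available at $s$. The follower has a set $\mathcal B$ of $m\ge2$ actions. (If $m=1$, there is nothing to learn.)
- The leader's reward is $r(s,a,b)$, and the follower's utility is $u(a,b)$.
- The transition probabilities $P(s,a,b,s')$ lead from each layer to the next.

The leader knows everything except $u$. At state $s$, it announces a distribution $\mathbf x\in\Delta(\mathcal A(s))$ and observes a response $b$ that maximizes $\mathbb E_{a\sim\mathbf x}[u(a,b)]$. An action $a\sim\mathbf x$ is then drawn, and $(s,a,b)$ determines the reward and the law of the next state. Ties may be resolved by any fixed rule, including the leader-favoring rule of [1].

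A policy $\pi$ assigns a mixed strategy to each state. We write $V(\pi,s)$ for its expected total reward from $s$.

### A. Assumptions

The following assumptions and normalizations are those of [1].

**Assumption 1.** All rewards lie in $[0,1]$.

**Assumption 2.** We have $u(a,b)=\langle f(a,b),\boldsymbol\theta^*\rangle$ for a known map $f:\mathcal A\times\mathcal B\to\mathbb R^p$. Let $\mathbf M_b$ be the matrix with rows $f(a,b)$, $a\in\mathcal A$. Positive rescaling does not change best responses, so we take $\|\boldsymbol\theta^*\|=1$ and $\|\mathbf M_b-\mathbf M_{b'}\|_{op}\le1$ for all $b,b'$.

### B. The Best Strategy in Hindsight

Define the *margin* of a response, and the one-step value with continuation $W$, by

$$
g(\mathbf x,b,\boldsymbol\theta)=\min_{b'\ne b}\mathbf x^\top(\mathbf M_b-\mathbf M_{b'})\boldsymbol\theta,
$$

$$
Q_W(s,\mathbf x,b)=\mathbb E_{a\sim\mathbf x}\Big[r(s,a,b)+\sum_{s'}P(s,a,b,s')W(s')\Big].
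$$

As functions of $\mathbf x$, the first is concave and the second is linear. The benchmark of [1] is

$$
V^\star(s)=\max\big\{Q_{V^\star}(s,\mathbf x,b):\ \mathbf x\in\Delta(\mathcal A(s)),\ b\in\mathcal B,\ g(\mathbf x,b,\boldsymbol\theta^*)\ge0\big\}. \tag{2}
$$

By backward induction, no policy exceeds $V^\star$ under any tie-breaking rule.

**Definition 1 (Regret).** If policy $\pi_t$ is used in episode $t$, then

$$
R_T=\sum_{t=1}^T\big(V^\star(s_1)-V(\pi_t,s_1)\big).
$$

This is the random quantity bounded in the proof of [1, Theorem 1].

**Definition 2 (Inducibility gap).** For each $s$, choose a maximizer $(\mathbf x_s^\star,b_s^\star)$ of (2) and a strategy $\mathbf y_s\in\Delta(\mathcal A(s))$ so that $g(\mathbf y_s,b_s^\star,\boldsymbol\theta^*)$ is as large as possible. Set

$$
\gamma=\min_{s\in\mathcal S}\,g(\mathbf y_s,b_s^\star,\boldsymbol\theta^*)\in[0,1].
$$

The game is *nondegenerate* if $\gamma>0$.

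In words, at each state some optimal response is the unique best response to some available strategy. The gap is one of the finitely many numbers $\max_{\mathbf y\in\Delta(\mathcal A')}g(\mathbf y,b,\boldsymbol\theta^*)$ with $\mathcal A'\subseteq\mathcal A$ and $b\in\mathcal B$. A positive gap is therefore at least a positive constant that depends on the normalized utility $u$ alone.

**Remark 1.** Lemma 5 of [1] asserts that requiring margin $\epsilon$ under $\boldsymbol\theta^*$ costs $O(\epsilon)$ at every state. This implies $\gamma>0$. Indeed, if $\gamma=0$, there is a state at which only responses that are suboptimal in (2) can have positive margin. Since $\mathcal B$ is finite, requiring a positive margin there is either infeasible or costs at least a fixed positive amount.

## III. The Algorithm

The scheme of [1] has a parameter $\epsilon>0$ and keeps a version space $\Theta$, initially the unit sphere of $\mathbb R^p$. Episode $t$ has two phases.

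1. **Plan.** Working backward through the layers, compute
$$
\widetilde V_t(s)=\max\big\{Q_{\widetilde V_t}(s,\mathbf x,b):\ \mathbf x\in\Delta(\mathcal A(s)),\ b\in\mathcal B,\ \boldsymbol\theta\in\Theta,\ g(\mathbf x,b,\boldsymbol\theta)\ge\epsilon\big\}. \tag{3}
$$
Let $(\mathbf x_s,b_s,\boldsymbol\theta_s)$ be a maximizer, and set $\pi_t(s)=\mathbf x_s$.

2. **Play and update.** Follow $\pi_t$. Whenever $\mathbf x$ is answered by $b$, set
$$
\Theta\leftarrow\{\boldsymbol\theta\in\Theta:\ g(\mathbf x,b,\boldsymbol\theta)\ge0\}. \tag{4}
$$

The update never removes $\boldsymbol\theta^*$. Lemma 2 below shows that (3) is feasible when $\epsilon\le\gamma$. If it is infeasible, the leader may play arbitrarily.

A *mistake* occurs when the response observed at a state $s$ differs from the prediction $b_s$.

## IV. Regret Analysis

**Theorem 1.** *Consider a nondegenerate DSG, fix $\delta\in(0,1)$, and run the scheme with $\epsilon=T^{-1/p}H^{-1/2}$. With probability at least $1-\delta$,*

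$$
R_T\le d\,H^{3/2}\,T^{1-\frac1p}+H\sqrt{\frac T2\ln\frac1\delta},\qquad d=26+\frac1\gamma. \tag{5}
$$

*In particular, (1) holds.*

**Remark 2.** The last claim follows from $H^{3/2}\le\sqrt{mn}(1+\sqrt{nH})H$. By the discussion after Definition 2, $d$ is bounded in terms of $u$ alone, uniformly in $T$, $H$, and $|\mathcal S|$.

### A. Proof Outline

Lemma 1 bounds the number of episodes that contain a mistake. Lemma 2 bounds the regret of an episode in terms of the margin and the probability of a mistake. The Hoeffding–Azuma inequality compares the sum of these probabilities with the actual count.

### B. Proof of Theorem 1

Let $X_t$ be the indicator that episode $t$ contains a mistake, and let $N=\sum_{t=1}^TX_t$. Let $\lambda_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$, where $\mathcal F_{t-1}$ is the history up to the start of play in episode $t$.

**Lemma 1.** *Let $0<\epsilon\le1$. On every run, $N\le(26/\epsilon)^{p/2}$ if $p\ge2$, and $N\le1$ if $p=1$.*

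**Lemma 2.** *Let $0<\epsilon\le\gamma$. Then (3) is always feasible, and*

$$
V^\star(s_1)-V(\pi_t,s_1)\le\frac{\epsilon H^2}{\gamma}+H\lambda_t .
$$

The only outside result we use is the Hoeffding–Azuma inequality [9, Lemma A.7]. It states that if $D_1,\dots,D_T$ are martingale differences and each $D_t$ lies in an interval of length one determined by $\mathcal F_{t-1}$, then $\Pr[\sum_tD_t>c]\le e^{-2c^2/T}$ for all $c>0$.

*Proof of Theorem 1.* If $\epsilon>\gamma$, then $R_T\le TH\le\epsilon TH^2/\gamma=H^{3/2}T^{1-1/p}/\gamma$, and we are done.

Otherwise, sum Lemma 2 over $t$ and apply the Hoeffding–Azuma inequality to $D_t=\lambda_t-X_t\in[\lambda_t-1,\lambda_t]$. With probability at least $1-\delta$,

$$
R_T\le\frac{\epsilon TH^2}{\gamma}+HN+H\sqrt{\frac T2\ln\frac1\delta}. \tag{6}
$$

The first term equals $H^{3/2}T^{1-1/p}/\gamma$. For $p\ge2$, Lemma 1 and $N\le T$ give

$$
N\le T^{1-\frac2p}N^{\frac2p}\le\frac{26\,T^{1-\frac2p}}{\epsilon}=26\sqrt H\,T^{1-\frac1p}. \tag{7}
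$$

For $p=1$, the final bound in (7) holds because $N\le1$. Substituting it into (6) proves (5). ∎

### C. Other Forms of the Bound

Inequality (6) holds for every $\epsilon>0$, which gives the first two variants below.

*a) The original margin:* For $\epsilon=2T^{-1/p}$, the computation in (7) gives $N\le13\,T^{1-1/p}$. Hence (5) and (1) hold with $d=13+2\sqrt H/\gamma$.

*b) A better exponent:* For $p\ge2$ and $\epsilon=26(TH)^{-2/(p+2)}$, Lemma 1 and (6) give

$$
R_T\le\Big(1+\frac{26}\gamma\Big)H\,(TH)^{\frac p{p+2}}+H\sqrt{\frac T2\ln\frac1\delta}
$$

with probability at least $1-\delta$. The exponent $p/(p+2)$ is smaller than $1-1/p$ when $p\ge3$. In both variants, the case $\epsilon>\gamma$ is trivial as before.

*c) Expected regret:* Since $\mathbb E\sum_t\lambda_t=\mathbb E N$, Theorem 1 and both variants hold for $\mathbb E R_T$ with the deviation term deleted.

## V. An Example

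One small game explains both the nondegeneracy condition and our choice of margin. Take $n=m=2$ and any $p$. Let $f(a_2,b_2)$ be the first coordinate vector $\mathbf e_1$, and let the other three feature vectors be zero.

Each layer after the first has a *live* state and a *dead* state, and $s_1$ is live. At a live state, the pair $(a_1,b_2)$ pays $1$ and leads to the next live state. In all other cases the reward is $0$ and the next state is dead. Ties favor the leader.

Playing $a_1$ makes the follower indifferent, so the leader can earn $V^\star(s_1)=H$. However, $g(\mathbf x,b,\boldsymbol\theta)\le\mathbf x(a_2)$ for every $b$ and every unit vector $\boldsymbol\theta$. For $0<\epsilon\le1$, the scheme therefore always puts probability at least $\epsilon$ on $a_2$.

*a) Nondegeneracy cannot be dropped:* Let $\boldsymbol\theta^*=-\mathbf e_1$, so that $\gamma=0$. The follower always answers the scheme with $b_1$, and $R_T=TH$. This game satisfies all three stated assumptions of [1], yet for any constant $d$ it violates (1) when $T$ is large.

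*b) The original margin forces $d$ to grow with $H$:* Let $\boldsymbol\theta^*=\mathbf e_1$, so that $\gamma=1$. If $\epsilon H\le1$, the expected reward at step $h$ is at most $(1-\epsilon)^h\le1-\epsilon h/2$. Thus $R_T\ge\epsilon TH^2/4$ on every run. For $\epsilon=2T^{-1/p}$, this lower bound is $H^2T^{1-1/p}/2$. Taking $p\ge3$ and $T\to\infty$ shows that (1) then requires $d=\Omega(\sqrt H)$, which matches Section IV-C.

## VI. Conclusions

The regret bound of [1] follows from a convex combination, a coupling, a volume comparison, and the Hoeffding–Azuma inequality. No perturbation theory for linear programs is required, and the constant is controlled by the inducibility gap of the optimal responses.

### A. Future Work

We have not determined whether $T^{p/(p+2)}$ is the true worst-case rate of the scheme. A matching lower bound would require games in which the optimistic choices make nearly as many mistakes as Lemma 1 allows.

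## Appendix

### Proof of Lemma 1

In the $i$th episode that contains a mistake, pick one mistake, say response $b\ne b_s$ at state $s$. Put $\boldsymbol\theta_i=\boldsymbol\theta_s$ and $\mathbf v_i=(\mathbf M_{b_s}-\mathbf M_b)^\top\mathbf x_s$. Assumption 2, the constraint in (3), and the update (4) give, respectively,

$$
\|\mathbf v_i\|\le1,\qquad\langle\mathbf v_i,\boldsymbol\theta_i\rangle\ge\epsilon,\qquad\langle\mathbf v_i,\boldsymbol\theta_j\rangle\le0\quad\text{for } j>i. \tag{8}
$$

If $p=1$, the first mistake removes one of the two points of $\Theta$. Only $\boldsymbol\theta^*$ remains, so no later episode contains a mistake.

Let $p\ge2$. For each $i$, choose orthonormal coordinates in which $\boldsymbol\theta_i=(1,0,\dots,0)$ and $\mathbf v_i=(\alpha,\beta,0,\dots,0)$, where $\alpha\ge\epsilon$ and $0\le\beta\le1$. In these coordinates, define the ellipsoid

$$
E_i=\big\{(4+w_1,\ 1-\epsilon+\epsilon w_2,\ \sqrt\epsilon\,w_3,\dots,\sqrt\epsilon\,w_p):\ \|\mathbf w\|<1\big\}.
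$$

Its volume is $\epsilon\cdot\epsilon^{(p-2)/2}=\epsilon^{p/2}$ times that of the unit ball. By convexity, $(1-\epsilon+\epsilon w_2)^2\le1-\epsilon+\epsilon w_2^2$. Hence each $\mathbf z\in E_i$ has the form

$$
\mathbf z=c\,\boldsymbol\theta_i+\mathbf z',\qquad 3<c<5,\quad\mathbf z'\perp\boldsymbol\theta_i,\quad\|\mathbf z'\|\le1. \tag{9}
$$

The ellipsoids are pairwise disjoint. Indeed, since $\alpha\ge\epsilon\beta$, every $\mathbf z\in E_i$ satisfies

$$
\langle\mathbf v_i,\mathbf z\rangle>3\alpha+(1-2\epsilon)\beta\ge\alpha+\beta\ge\|\mathbf v_i\|.
$$

For $j>i$, on the other hand, (8) and (9) show that every $\mathbf z\in E_j$ satisfies

$$
\langle\mathbf v_i,\mathbf z\rangle=c\langle\mathbf v_i,\boldsymbol\theta_j\rangle+\langle\mathbf v_i,\mathbf z'\rangle\le\|\mathbf v_i\|.
$$

By (9), all the ellipsoids lie in the ball of radius $\sqrt{26}$ about the origin. Comparing volumes gives $N\epsilon^{p/2}\le26^{p/2}$. ∎

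### Proof of Lemma 2

Put $\eta=\epsilon/\gamma\le1$. At a state $s$, let $\mathbf x=(1-\eta)\mathbf x_s^\star+\eta\,\mathbf y_s$. Concavity gives $g(\mathbf x,b_s^\star,\boldsymbol\theta^*)\ge\eta\gamma=\epsilon$, so $(\mathbf x,b_s^\star,\boldsymbol\theta^*)$ is feasible in (3). Since $Q_{\widetilde V_t}$ is nonnegative and linear in the strategy,

$$
\widetilde V_t(s)\ge(1-\eta)\,Q_{\widetilde V_t}(s,\mathbf x_s^\star,b_s^\star).
$$

We also have $V^\star(s)=Q_{V^\star}(s,\mathbf x_s^\star,b_s^\star)$ and $r\ge0$. Backward induction therefore gives $\widetilde V_t\ge(1-\eta)^{H+1-h}V^\star$ on $\mathcal S_h$. As $V^\star(s_1)\le H$,

$$
\widetilde V_t(s_1)\ge(1-\eta)^HV^\star(s_1)\ge V^\star(s_1)-\eta H^2. \tag{10}
$$

Now condition on $\mathcal F_{t-1}$ and run $\pi_t$ twice with the same random draws: once against the real follower, and once against a follower who answers $b_s$ at each state $s$. The expected total rewards are $V(\pi_t,s_1)$ and $\widetilde V_t(s_1)$, respectively. The runs coincide unless the first contains a mistake, which has probability $\lambda_t$. Both totals lie in $[0,H]$, so

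$$
\widetilde V_t(s_1)-V(\pi_t,s_1)\le H\lambda_t .
$$

Together with (10), this proves the lemma. ∎
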